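# Outliers and the Speed of Iterative Compressed Sensing: Matching Bounds for Oversampled Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative algorithms for compressed sensing typically apply the sensing matrix and its transpose once per iteration. Lorentzian iterative hard thresholding (LIHT) was designed to make such iterations robust to outliers without slowing them down. We study how fast any algorithm of this kind can converge. An $s$-sparse signal in $\mathbb R^n$ is observed through $m\ge s$ Gaussian measurements, and an adversary who sees the matrix corrupts a fraction $\eta$ of them. We prove that every decoder limited to $T$ rounds of matrix–vector products has worst-case relative error at least $(c_\eta/\sqrt T)^T$, provided that $s\ge(C_\eta T^2m/s)^{2T}$. The decoder may know the whole support and may perform unlimited computation between products. We then show that a variant of LIHT that stores its past directions has relative error at most $(C_\eta/\sqrt T)^T$, provided that $\eta$ is below an absolute constant and $m\ge C_\eta T^2\log(2T)\,s\log(en/s)$. Where both results apply, the optimal convergence is faster than geometric and is not improved, beyond the constant in the base, by more measurements or by prior support information. Accuracy $\varepsilon$ then takes $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ rounds.

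## I. Introduction

Compressed sensing (CS) recovers an $s$-sparse signal $x_0\in\mathbb R^n$ from $m$ measurements $y=\Phi x_0+z$. In large problems, the cost of reconstruction is dominated by products with $\Phi$ and $\Phi^\top$. Iterative hard thresholding (IHT) uses one product of each kind per iteration [2]. For a Gaussian matrix and clean measurements, each iteration multiplies the error by $O(\sqrt{s\log(en/s)/m})$. More measurements therefore give arbitrarily fast convergence.

Exact recovery remains possible when a small constant fraction of the measurements is arbitrarily wrong, for example by $L_1$ regression [3], [4]. Carrillo and Barner [1] proposed LIHT to obtain robustness at the cost of IHT. They state an error bound with the same contraction factor as IHT, and leave optimal tuning and further convergence analysis open. Later iterative methods use residual thresholding [5] or residual quantiles [6], [7]. The global convergence rates known to us for such methods are geometric. Peng, Kümmerle and Vidal [8] prove superlinear convergence of reweighted least squares, but their result is local and each iteration solves a weighted linear system.

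Lower bounds on the number of matrix–vector products are known for linear equations and least squares [9], [10], and for eigenvector computation [11]. They are driven by the condition number or the eigenvalue gap, whereas an oversampled Gaussian matrix is almost perfectly conditioned. Celentano, Montanari and Wu [12] bound the error of a class of first order methods in a given statistical model. Statistical query bounds for corrupted responses [13] concern the accuracy attainable in polynomial time. To our knowledge, the best convergence rate in the presence of outliers has not been determined.

In this paper we determine it for oversampled Gaussian matrices in high dimension. Fix a sufficiently small outlier fraction $\eta$, and suppose that

$$m\ge C_\eta T^2\log(2T)\,s\log(en/s),\qquad s\ge (C_\eta T^2m/s)^{2T}. \tag{1}$$

We prove that the best relative error $\mathcal E_T$ that can be guaranteed after $T$ rounds satisfies

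$$\Big(\frac{c_\eta}{\sqrt T}\Big)^T\le \mathcal E_T\le\Big(\frac{C_\eta}{\sqrt T}\Big)^T. \tag{2}$$

Both constants in (2) are of order $\eta$, up to a factor $\log(e/\eta)$. For fixed $T$, large $s$ and $n$ polynomial in $s$, condition (1) allows every $m$ from a multiple of $s\log n$ up to $s^{1+1/(3T)}$.

The lower bound covers every choice of weights, scale, step size, momentum and thresholding rule. Its adversary uses outliers of many different magnitudes to make each round reveal only one new component of the signal. The upper bound is attained with the Lorentzian weights of [1]. Its proof shows that outliers can cause a total bias of only $O(\sqrt T)$ over $T$ successive new directions.

Several ideas come from earlier work. Chains of hidden directions are classical in oracle complexity [9]. Tracking their overlap with the queries follows [11], and rotation invariance is used for query lower bounds in [14]. Vanishing conditional moments are the source of hardness for Gaussian index models [15]. Our algorithm uses subspace optimization [16], and its rate resembles that of conjugate gradients for Hilbert–Schmidt perturbations of the identity [17].

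Section II reviews LIHT and defines the cost model. Section III proves the lower bound. Section IV presents the algorithm, which also accepts a partially known support, and derives the optimal rate. Section V gives conclusions and open questions.

## II. Background and Motivation

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $P_V$ is the orthogonal projection onto $V$. The letters $c,C$ denote positive absolute constants that may change between occurrences, while $c_\eta,C_\eta$ may depend on $\eta$. We write $\Lambda=\log(e/\eta)$. The standard concentration inequalities that we use can be found in [18].

### A. Lorentzian iterative hard thresholding

Let $S_0$ be a known set of $k\le s$ indices, and put $\nu=s-k$. A signal is *admissible* if it has at most $\nu$ nonzero entries outside $S_0$. The operator $H_\nu^S$ keeps the entries in $S$ and the $\nu$ largest other entries in magnitude, and sets the rest to zero. Let $\psi(a)=a/(1+a^2)$, applied entrywise. This function is $1$-Lipschitz and bounded by $1/2$.

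Starting from $x^{(0)}=0$, the iteration of [1] is

$$x^{(t+1)}=H_\nu^{S_0}\Big(x^{(t)}+\mu\gamma\,\Phi^\top\psi\big((y-\Phi x^{(t)})/\gamma\big)\Big).$$

For $\mu=1$, $\|\Phi\|\le1$ and a restricted isometry condition, Theorems 1 and 2 of [1] assert that the error is at most $\alpha^t\|x_0\|$ plus a noise term, with $\alpha<1$.

For fixed $\gamma$, this cannot hold for all signals. Thresholding does not increase the norm, so $\|x^{(t)}\|\le t\gamma\sqrt m/2$. This contradicts the bound when $z=0$ and $\|x_0\|$ is large. The scale must therefore adapt to the data. We ask what can replace $\alpha^t$ when the scale, and every other part of the algorithm, is chosen in the best possible way.

### B. Measurement model and cost model

From now on, $\Phi$ is *standard Gaussian*: its entries are independent $N(0,1)$ variables. Its rows are denoted by $\phi_i$. The outliers may depend on $\Phi$ and $x_0$.

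**Definition 1.** A *$(T,p)$-decoder* receives $y$ and $S_0$, and accesses $\Phi$ in $T$ rounds. In each round it first submits $p$ vectors $w$ together and receives the products $\Phi^\top w$. It then submits $p$ vectors $v$ and receives the products $\Phi v$. After the last round it outputs $\hat x$. Its choices are arbitrary measurable functions of its observations and of private randomness.

Thus $T$ iterations of IHT, or of the iteration above, form a $(T,1)$-decoder.

**Definition 2.** The *optimal error* $\mathcal E_T$ is the infimum of all $\varepsilon$ for which some $(T,1)$-decoder has the following guarantee. With probability at least $1/2$, it satisfies $\|\hat x-x_0\|\le\varepsilon\|x_0\|$ for all admissible $x_0$ and all $z$ with $\|z\|_0\le\eta m$.

## III. A Lower Bound for All Iterative Decoders

In this section we construct one random instance that is hard for every decoder. The entire support is disclosed, so the bound holds for every $k$.

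**Theorem 1.** *Let $0<\eta\le1/2$, $s\le\min(m,n)$ and $\ell=pT$. Suppose that*

$$s\ge\big(C\Lambda\ell^2m/s\big)^{2\ell} \tag{3}$$

*for a sufficiently large absolute constant $C$. There is a distribution of $(\Phi,x_0,z)$ in which $\Phi$ is standard Gaussian, and $x_0\neq0$ is independent of $\Phi$ and supported on a prescribed set of $s$ indices, with the following property. For every $(T,p)$-decoder, with probability at least $1-e^{-\eta m/6}-e^{-c\sqrt s}$,*

$$\|z\|_0\le\eta m\qquad\text{and}\qquad\|\hat x-x_0\|\ge\frac12\Big(\frac{c\eta}{\Lambda\sqrt T}\Big)^T\|x_0\|.$$

The signal will be $x_0=u_1+\rho u_2+\dots+\rho^Tu_{T+1}$, where the $u_j$ are random orthonormal vectors. We will show that round $t$ reveals almost nothing about the directions after $u_t$. The proof needs two propositions: one constructs a single measurement, and the other limits what adaptive products can reveal.

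### A. Construction of the corrupted measurements

In the next statement, $g_j$ plays the role of $\langle\phi_i,u_j\rangle$ and $Y$ plays the role of $y_i$.

**Proposition 1.** *Let $\rho=c_1\eta/(\Lambda\sqrt T)$, where $c_1$ is a small absolute constant. There is a random triple $(g,Y,\iota)\in\mathbb R^{T+1}\times\mathbb R\times\{0,1\}$ such that:*

1. *$g$ is standard Gaussian;*
2. *$Y=\sum_{j=1}^{T+1}\rho^{j-1}g_j$ with probability at least $1-\eta/2$;*
3. *for $1\le t<j\le T+1$ and all real $\lambda$,*
$$\mathbb E\big[e^{\lambda g_j}\mid Y,\iota,g_1,\dots,g_{t-1}\big]\le e^{C\Lambda\lambda^2}.$$

*Proof.* We start from a moving average that has the second and third properties. We stop it before its density becomes much larger than the Gaussian density, and then add the missing mass.

*The moving average.* Let $a^2=2\log(160(T+1)/\eta)$, and let $\pi_a$ be the standard Gaussian measure of $[-a,a]$. Since $a^2\le C\Lambda\sqrt T$, for small $c_1$ we have

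$$\pi_a^{-(T+1)}\le e^{\eta/40},\qquad 7\rho a^2\le\eta/40,\qquad\rho\le1/2. \tag{4}$$

Let $\xi_1,\dots,\xi_{T+1}$ be independent standard Gaussians conditioned to lie in $[-a,a]$, and let $\xi_{T+2}=0$. Put $h_j=\xi_j-\rho\xi_{j+1}$, so that $\xi_1=\sum_j\rho^{j-1}h_j$.

Given $\xi_{t+1}$, the map from $(\xi_1,\dots,\xi_t)$ to $(h_1,\dots,h_t)$ preserves volume. On its support, the conditional density of $(h_1,\dots,h_t)$ relative to the standard Gaussian is therefore $\pi_a^{-t}e^{L_t}$, where

$$L_t=\frac12\sum_{l\le t}(h_l^2-\xi_l^2)=-\rho\sum_{l\le t}\xi_l\xi_{l+1}+\frac{\rho^2}2\sum_{l\le t}\xi_{l+1}^2. \tag{5}$$

We approximate $L_t$ by a function of $h_1,\dots,h_t$ alone:

$$\tilde L_t=\frac12\sum_{l\le t}\Big[h_l^2-\Big(\sum_{j=l}^t\rho^{j-l}h_j\Big)^2\Big].$$

The inner sum equals $\xi_l-\rho^{t+1-l}\xi_{t+1}$. With $L_0=\tilde L_0=0$, it follows that

$$|\tilde L_t-L_t|\le3\rho a^2,\qquad|L_t-L_{t-1}|\le2\rho a^2. \tag{6}$$

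*Stopping.* Let $\tau'$ be the first $t$ with $\tilde L_t>\eta/40$, or infinity if there is none. Put $\tau=\min(\tau'+1,T+1)$. Define

$$Y=\xi_1,\qquad g_j=h_j\ \ (j\le\tau),\qquad g_j=\xi_j'\ \ (j>\tau),$$

where the $\xi'_j$ are fresh standard Gaussians. Call this the *stopped law*.

The event $\{j\le\tau\}$ depends only on $h_1,\dots,h_{j-2}$. Hence this event and the variables $Y,g_1,\dots,g_{j-2}$ are determined by $(\xi_l,\xi_l')_{l<j}$, for $j\ge2$. Given the latter variables, $g_j$ is either $\xi_j-\rho\xi_{j+1}$ or $\xi_j'$. In both cases it is symmetric and sub-Gaussian with an absolute constant. Thus the stopped law has the third property.

Let $F$ be the density of $g$ under the stopped law, relative to the standard Gaussian. Since $\tau$ is a stopping time for $h$, on the set $\{\tau=t\}$ the function $F$ equals the relative density of $(h_1,\dots,h_t)$. On that set $\tilde L_{t-2}\le\eta/40$. By (6), $L_t\le\eta/40+7\rho a^2$ for every compatible value of $\xi_{t+1}$. Averaging over $\xi_{t+1}$ and using (4) gives

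$$F\le e^{3\eta/40}\le1+\eta/8. \tag{7}$$

We next bound the probability of stopping. If $\tau'<\infty$, then $L_t>\eta/80$ for some $t$, so one of the two terms on the right of (5) exceeds $\eta/160$. For the second term, Markov's inequality bounds the probability by $80\rho^2T/\eta\le\eta/8$.

Split the first sum according to the parity of $l$. Each part has independent, symmetric, subexponential terms. The inequalities of Lévy and Bernstein give

$$\Pr\Big(\max_t\Big|\sum_{l\le t}\xi_l\xi_{l+1}\Big|>x\sqrt T\Big)\le8e^{-cx}\qquad(x\ge1).$$

At $x=\Lambda/(160c_1)$, this is at most $\eta/8$ for small $c_1$. So with probability at least $1-\eta/4$ we have $g=h$ and $Y=\sum_j\rho^{j-1}g_j$.

*Completion.* With probability $1-\eta/4$, set $\iota=1$ and use the stopped law. Otherwise set $\iota=0$ and $Y=0$, and draw $g$ with relative density

$$F_0=(4/\eta)\big(1-(1-\eta/4)F\big).$$

By (7), $1/2\le F_0\le4/\eta$. The mixture has the first two properties.

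It remains to check the third property when $\iota=0$. For $j>t$, the variable $g_j$ is orthogonal to every bounded function of $g_1,\dots,g_{t-1}$, under both the Gaussian law and the stopped law. By linearity the same holds under $F_0$, so the conditional mean is zero. The conditional density of $g_j$ is at most $8/\eta$ times the Gaussian density. Its sub-Gaussian norm is therefore at most $C\sqrt\Lambda$, which proves the claim. ∎

### B. What products reveal about hidden directions

Assume (3), and define

$$\kappa=m/s,\qquad R=C_1\ell\sqrt{\Lambda\kappa},\qquad D_l=R^ls^{1/4},\qquad\theta_l=4D_l/\sqrt s,$$

where $C_1$ is a large absolute constant. If the constant in (3) is large enough in terms of $C_1$, then $s$ is large, $\ell\le s^{1/4}$ and $\theta_\ell\le1/2$.

Fix a matrix $G\in\mathbb R^{m\times K}$ with $K\le\ell+1$, and a dimension $d\in[s-\ell,s]$. We compare two laws of an $m\times d$ matrix $A$. Under $\mathbb Q$, it is standard Gaussian. Under $\mathbb P$,

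$$A=GU^\top+Z(I-UU^\top), \tag{8}$$

where $U$ is a uniformly random $d\times K$ matrix with orthonormal columns, and $Z$ is an independent standard Gaussian matrix. We also write $U$ for its column space.

Consider a deterministic procedure that makes adaptive products. Let $V$ and $W$ be the spans of the vectors multiplied so far by $A$ and by $A^\top$, respectively. Without loss of information, its steps have two forms:

- A *left step* chooses a unit vector $w\perp W$, observes $\zeta=P_{V^\perp}A^\top w$, and adds $w$ to $W$.
- A *right step* chooses a unit vector $v\perp V$, observes $P_{W^\perp}Av$, and adds $v$ to $V$.

After each left step we insert a *forced* right step with $v=\zeta/\|\zeta\|$. The other right steps are called *free*. The *transcript* is the list of all observations. It determines $AP_V$ and $P_WA$.

We use two facts.

**(F1)** Under $\mathbb Q$, each observation is standard Gaussian on its subspace, given the past. Under $\mathbb P$, given the past and $U$, the matrix $AP_{V+U}$ is determined, and $P_{W^\perp}AP_{(V+U)^\perp}$ is standard Gaussian between the corresponding subspaces. Both statements follow by induction, because orthogonal components of a Gaussian matrix are independent.

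**(F2)** Before a left step or a free step, we have $A^\top W\subset V$. Let $O$ be an orthogonal matrix that fixes $V$ pointwise. The map $(A,U)\mapsto(AO^\top,OU)$ preserves both $\mathbb P$ and the past transcript. The conditional law given the past is therefore invariant under these maps.

**Proposition 2.** *Suppose the procedure makes $j\le\ell$ left steps $w_1,\dots,w_j$ and at most $\ell+1$ free steps, none before the first left step. Let*

$$\mathcal A=\big\{\|A\|\le3\sqrt m,\ \ \|G^\top w_l\|\le D_l\text{ for all }l\le j\big\},\qquad\epsilon_0=C\ell e^{-c\sqrt s}.$$

*Then the following hold.*

*(a) For the final space $V$, we have $\mathbb P(\mathcal A\cap\{\|P_VU\|>\theta_j\})\le\epsilon_0$.*

*(b) For every measurable set $\mathcal F$ of transcripts,*

$$\mathbb P(\mathcal A\cap\mathcal F)\le\epsilon_0+e^{C\ell\kappa D_j^2}\,\mathbb Q(\mathcal F)^{1/2}.$$

*The constants $c,C$ here do not depend on $C_1$.*

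*Proof.* (a) The space $(V+U)^\perp$ always has dimension at least $s/2$. By (F1), a left step has $\|\zeta\|\ge\sqrt s/2$, except with probability $e^{-cs}$. By (F2), in a free step $U^\top v$ has the same law as if $v$ were an independent uniform unit vector in $V^\perp$. Hence $\|U^\top v\|\le D_0/\sqrt s$, except with probability $e^{-c\sqrt s}$. These exceptions have total probability at most $\epsilon_0$, and we exclude them.

Since $AU=G$, in a left step we have

$$\|U^\top\zeta\|=\|G^\top w-U^\top P_VA^\top w\|\le\|G^\top w\|+\|P_VU\|\,\|AP_V\|. \tag{9}$$

Also, adding $v$ to $V$ increases $\|P_VU\|$ by at most $\|U^\top v\|$.

Suppose that $\mathcal A$ holds and that $\|P_VU\|\le\theta_{l-1}$ before the $l$th left step. Until the next left step,

$$\|P_VU\|\le(1+6\sqrt\kappa)\theta_{l-1}+\frac{2D_l+(\ell+1)D_0}{\sqrt s}\le\theta_l,$$

because $R\ge\max(28\sqrt\kappa,\ell+1)$. Induction proves (a).

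(b) Write $\theta=\theta_j$ and $D=D_j$. Before each step, kill the process unless

$$\|AP_{V+U}\|\le3\sqrt m,\qquad\|P_VU\|\le\theta,$$

and, in addition, $\|U^\top v\|\le\theta$ for a right step or $\|G^\top w\|\le D$ for a left step. These tests depend only on the past and $U$. By (a), the probability that $\mathcal A$ holds and the process is killed is at most $\epsilon_0$.

While the process survives, the singular values of $P_{V^\perp}U$ are at least $\sqrt3/2$. Therefore

$$\|P_{V+U}v\|^2\le\tfrac43\|U^\top v\|^2\qquad\text{for all }v\perp V. \tag{10}$$

Condition on the past transcript and on survival so far. Let $f$ be the sub-probability density of the next observation on the event that the next test is passed. Let $f_0$ be its density under $\mathbb Q$. We claim that

$$\int f^2/f_0\le e^{C\kappa D^2}. \tag{11}$$

The left side is convex in $f$, so it suffices to bound each component of a mixture.

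*Right step.* Condition further on a value of $U$ that passes the test. Put $v_1=P_{V+U}v$ and $b=\|v_1\|^2$. By (10), $b\le4\theta^2/3\le1/3$. By (F1), the observation is Gaussian with mean $\mu=P_{W^\perp}Av_1$ and covariance $(1-b)I$, where $\|\mu\|^2\le9mb$. For this component, the integral in (11) equals

$$(1-b^2)^{-(m-\dim W)/2}\exp\big(\|\mu\|^2/(1+b)\big)\le e^{Cm\theta^2}.$$

Since $m\theta^2=16\kappa D^2$, this gives (11).

*Left step.* All tests made so far, including the current one, are invariant under the maps in (F2). Hence the law of $\zeta$ on survival is rotation invariant in $V^\perp$, as is its law under $\mathbb Q$. It suffices to compare the laws of $\|\zeta\|^2$.

Let $r=\dim V^\perp$. Under $\mathbb Q$ this law is $\chi_r^2$. Under $\mathbb P$, by (F1), it is a mixture of the laws $b+\chi^2_{r-K}$, where now $b=\|P_{V+U}\zeta\|^2$. By (9) and (10), $b\le C\kappa D^2$. The density ratio at $x>b$ is

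$$e^{b/2}\,\frac{(x-b)^{(r-K)/2-1}}{x^{r/2-1}}\cdot\frac{2^{K/2}\Gamma(r/2)}{\Gamma((r-K)/2)}\le e^{b/2}(r/x)^{K/2}.$$

We have $r\ge6K$ and $\mathbb E(\chi^2_{r-K})^{-K}\le(r-3K)^{-K}$. So the integral for this component is at most

$$e^{b/2}\,\mathbb E\big(r/\chi^2_{r-K}\big)^{K/2}\le e^{b/2}2^{K/2}.$$

Since $K\le D^2$, (11) follows.

The density of a surviving transcript is the product of at most $3\ell+1$ such conditional densities. Applying (11) from the last step to the first shows that its ratio to the $\mathbb Q$-density has second moment at most $e^{C\ell\kappa D^2}$ under $\mathbb Q$. The Cauchy–Schwarz inequality gives (b). ∎

### C. Proof of Theorem 1

Generate the columns of $\Phi$ outside the prescribed support independently, and give them to the decoder. After conditioning on them and on the decoder's randomness, we may assume that $n=s$ and that the decoder is deterministic.

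By Gram–Schmidt, we may also assume that the vectors $w_1,\dots,w_\ell$ submitted to $\Phi^\top$ are orthonormal. Those of round $t$ remain functions of $y$ and the first $t-1$ rounds.

*The instance.* Draw $m$ independent triples from Proposition 1. Collect them in a matrix $G$ with columns $G_1,\dots,G_{T+1}$, and in vectors $y$ and $\iota$. Independently draw a uniform orthonormal frame $U=(u_1,\dots,u_{T+1})$ and a standard Gaussian matrix $Z$. Set

$$\Phi=GU^\top+Z(I-UU^\top),\qquad x_0=\sum_{j=1}^{T+1}\rho^{j-1}u_j,\qquad z=y-\Phi x_0.$$

Since $G$ is standard Gaussian, $\Phi$ is standard Gaussian and independent of $U$. Chernoff's bound gives $\|z\|_0\le\eta m$, except with probability $e^{-\eta m/6}$.

*The induction.* Let $\mathcal A_t$ be the event that $\|\Phi\|\le3\sqrt m$ and that, for each round $r\le t$, every vector $w_l$ of that round satisfies

$$\|G_{>r}^\top w_l\|\le D_l.$$

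Here $G_{>r}$ consists of the columns after the $r$th. The event $\mathcal A_0$ fails with probability at most $e^{-m/2}$.

Fix $1\le t\le T$ and let

$$\mathcal H_t=(y,\iota,G_1,\dots,G_{t-1},u_1,\dots,u_{t-1}).$$

Condition on $\mathcal H_t$ and on $G_{\ge t}$. Let $A$ be the restriction of $\Phi$ to the orthogonal complement of $u_1,\dots,u_{t-1}$. It has the law (8), with fixed matrix $G_{\ge t}$.

The first $t-1$ rounds can be simulated through products with $A$ and $A^\top$, by a procedure that depends only on $\mathcal H_t$. This procedure has $j=p(t-1)$ left steps. Moreover, $\mathcal A_{t-1}$ implies the event $\mathcal A$ of Proposition 2.

Let $\mathcal F$ be the set of transcripts after which some vector $w$ of round $t$ has $\|G_{>t}^\top w\|>RD_j$. Under $\mathbb Q$, the law of the transcript does not depend on $G_{\ge t}$. Given $\mathcal H_t$, the rows of $G_{>t}$ are independent, and their entries obey the third property in Proposition 1. A sub-Gaussian tail bound for each of the at most $pT$ inner products gives

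$$\mathbb E\big[\mathbb Q(\mathcal F)\mid\mathcal H_t\big]\le2\ell\exp\Big(-\frac{cR^2D_j^2}{T\Lambda}\Big)\le2\ell\exp\big(-cC_1^2\ell\kappa D_j^2\big).$$

Now average Proposition 2(b) over $G_{\ge t}$ and use Jensen's inequality. For large $C_1$,

$$\Pr(\mathcal A_{t-1}\setminus\mathcal A_t)\le\epsilon_0+\sqrt{2\ell}\,e^{-\sqrt s}.$$

*The output.* Condition in the same way with $t=T+1$, so that the hidden frame is the single vector $u_{T+1}$. Let $\hat x'$ be the projection of $\hat x$ onto the orthogonal complement of $u_1,\dots,u_T$. Simulate all $T$ rounds, and add one free step to ensure that $\hat x'\in V$.

By Proposition 2(a), on $\mathcal A_T$ we have $\|P_Vu_{T+1}\|\le1/2$, except with probability $\epsilon_0$. In that case

$$\|\hat x-x_0\|\ge\|\hat x'-\rho^Tu_{T+1}\|\ge\tfrac{\sqrt3}2\rho^T\ge\tfrac12\rho^T\|x_0\|,$$

because $\|x_0\|\le2/\sqrt3$. Since $\ell\le s^{1/4}$ and $s$ is large, the failure probabilities other than $e^{-\eta m/6}$ sum to at most $e^{-c\sqrt s}$. ∎

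### D. The limit without outliers

For comparison, we record the limit imposed by the number of measurements alone. It uses only the standard facts (F1) and (F2).

**Proposition 3.** *Let $8T\le s\le m$ and $z=0$. Let $x_0$ be a uniform unit vector on a known support of size $s$. With probability at least $1-Ce^{-cs}$, any given $(T,1)$-decoder has error at least $\frac12\big(\frac1{12}\sqrt{s/m}\big)^T$.*

*Proof.* Restrict to the support and condition on $y$. The matrix then has the law (8), with $G=y$ and $U=x_0$.

A left step and its forced step multiply $\operatorname{dist}(x_0,V)$ by $\|P_{(V+U)^\perp}\zeta\|/\|\zeta\|$. By (F1), this factor is at least $(\sqrt s/2)/(3\sqrt m)$, except with probability $Ce^{-cs}$. By (F2), a free step multiplies the distance by at least $1/2$, with a similar exception. There are $T$ left steps and $T+1$ free steps, the last of which places the output in $V$. Multiplying the factors proves the claim. ∎

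## IV. Lorentzian Iterative Hard Thresholding with Memory and Prior Information

In this section we modify LIHT so that it attains the rate in Theorem 1. The scale follows the residual, selected indices are retained, and the step size is replaced by a fit over all past directions.

### A. Algorithm formulation and error bound

Start from $x^{(0)}=0$, $V_0=\{0\}$ and the known set $S_0$. At iteration $t$, compute

$$\begin{aligned}
r^{(t)}&=y-\Phi x^{(t)},&\gamma_t&=\operatorname{median}_i|r_i^{(t)}|,\\
g_t&=m^{-1}\Phi^\top\psi(r^{(t)}/\gamma_t),&v_t&=H_\nu^{S_t}(g_t),\\
V_{t+1}&=V_t+\mathbb Rv_t,&x^{(t+1)}&\in\arg\min_{x\in V_{t+1}}\|y-\Phi x\|_1.
\end{aligned}$$

The set $S_{t+1}$ consists of $S_t$ and the $\nu$ indices selected by the thresholding, or of all indices if fewer than $\nu$ remain. If $\gamma_t=0$, we take $g_t=0$.

The products $\Phi v_t$ are stored. Each iteration then needs one product with $\Phi^\top$, one with $\Phi$, and an $L_1$ fit of at most $t+1$ coefficients. Thus $T$ iterations form a $(T,1)$-decoder. The algorithm does not need to know $\eta$, $T$ or the noise level.

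Let $\sigma_\eta(z)$ be $m^{-1/2}$ times the norm of $z$ after its $\lfloor\eta m\rfloor$ largest entries in magnitude are removed. Define

$$N=s+T\nu\log(en/\nu),\qquad\delta=\sqrt{N\log(T/\eta)/m},$$

with $N=s$ when $\nu=0$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds when $0<\eta\le c_0$ and $\delta\le c_0$. With probability at least $1-e^{-s}$, simultaneously for all admissible $x_0$ and all $z\in\mathbb R^m$,*

$$\|x_0-x^{(T)}\|\le\Big[C\Big(\delta+\frac{\eta\Lambda}{\sqrt T}\Big)\Big]^T\|x_0\|+C\sigma_\eta(z).$$

Prior information reduces $\nu$, and hence the number of measurements at which the outlier term dominates. The theorem also covers the noise model of [1]. If $\sum_i\log(1+z_i^2/\gamma^2)\le\epsilon$, then $\sigma_\eta(z)\le\gamma\sqrt{e^{\epsilon/(\eta m)}-1}$.

The proof requires four properties of Gaussian matrices. Let $\mathcal J$ be the family of unions of $S_0$ with $T+1$ sets of size $\nu$. It has at most $e^{2N}$ members, each of size at most $N$.

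Call a sequence $(f_t,q_t)_{0\le t<T}$ a *chain* if $\|f_t\|\le20$, $\|q_t\|\le1$, and $q_t$ is orthogonal to $f_0,\dots,f_t$ and to $q_0,\dots,q_{t-1}$. For a chain, put

$$M_j(\phi)=\sum_{t<j}\psi(\langle\phi,f_t\rangle)\langle\phi,q_t\rangle,\qquad M^*(\phi)=\max_{j\le T}|M_j(\phi)|.$$

Finally, let $\lambda(a)=\mathbb E[X^2/(1+a^2X^2)]$, where $X\sim N(0,1)$. This function is positive and decreasing for $a\ge0$.

**Proposition 4.** *Under the assumptions of Theorem 2, with probability at least $1-e^{-s}$, the following hold for every $J\in\mathcal J$ and all vectors supported on $J$.*

*(P1) If $\|v\|\le1$ and $\omega\in[0,1]^m$ has mean $\bar\omega$, then*
$$m^{-1}\sum_i\omega_i\langle\phi_i,v\rangle^2\le C\big(\bar\omega\log(e/\bar\omega)+\delta^2\big).$$
*In particular, $\|\Phi v\|\le C\sqrt m$.*

*(P2) If $\|v\|=1$, at least $3m/4$ entries of $\Phi v$ have magnitude in $[0.1,3]$.*

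*(P3) If $\|f\|\le20$ and $\|q\|\le1$, then*
$$\big|m^{-1}\langle\Phi q,\psi(\Phi f)\rangle-\lambda(\|f\|)\langle q,f\rangle\big|\le C(\delta+\eta).$$

*(P4) For every chain and every set $B$ of at most $\eta m$ rows,*
$$\Big|\sum_iM_T(\phi_i)\Big|+\sum_{i\in B}M^*(\phi_i)\le Cm\big(T\delta+\eta\sqrt{\Lambda T}\big).$$

*Proof.* A $j\times|J|$ Gaussian matrix has norm at most $\sqrt j+\sqrt N+x$, except with probability $e^{-x^2/2}$. By a union bound, all such submatrices of $\Phi$ have squared norm at most $C(j\log(em/j)+N)$. This gives (P1) for weights in $\{0,1\}$. For general weights, the largest weighted sum interpolates linearly between integer values of $m\bar\omega$, so concavity gives (P1).

A standard Gaussian has magnitude in $[0.1,3]$ with probability above $0.9$. For each $J$, the sets $\{\phi:0.1\le|\langle\phi,v\rangle|\le3\}$ have VC dimension $O(N)$. Since $m\ge N/c_0^2$, the VC inequality and a union bound give (P2).

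For (P3) and (P4), choose nets within the set of pairs and within the set of chains, with accuracy $\eta/T$ in each vector. Including the choice of $J$, the logarithms of their sizes are at most $C\delta^2m$ and $CT\delta^2m$, respectively. By (P1), replacing $(f,q)$ by a nearby pair $(f',q')$ costs

$$\sum_i\big|\psi(\langle\phi_i,f\rangle)\langle\phi_i,q\rangle-\psi(\langle\phi_i,f'\rangle)\langle\phi_i,q'\rangle\big|\le Cm\eta/T.$$

The same bound holds in expectation. It therefore suffices to treat the net points.

For a fixed pair, the terms $\psi(\langle\phi_i,f\rangle)\langle\phi_i,q\rangle$ are independent and sub-Gaussian, with mean $\lambda(\|f\|)\langle q,f\rangle$. A union bound gives (P3).

For a fixed chain, $\langle\phi,q_t\rangle$ is independent of the projections of $\phi$ on $f_0,\dots,f_t,q_0,\dots,q_{t-1}$. Thus $M_j(\phi)$ is a martingale with conditionally Gaussian increments of variance at most $1/4$. The exponential maximal inequality gives $\Pr(M^*>x)\le2e^{-2x^2/T}$, and hence $\mathbb Ee^{(M^*)^2/T}\le3$.

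Consequently, for fixed $B$, except with probability $3e^{-x}$,

$$\Big|\sum_iM_T(\phi_i)\Big|\le\sqrt{mTx},\qquad\sum_{i\in B}M^*(\phi_i)\le\sqrt{|B|T(2|B|+x)}.$$

The first bound does not involve $B$, and we use it with $x=CT\delta^2m$. There are at most $e^{\eta\Lambda m}$ sets $B$, so we use the second with $x=C(T\delta^2+\eta\Lambda)m$. A union bound gives (P4). For suitable constants, each of the four properties fails with probability at most $e^{-s}/4$. ∎

*Proof of Theorem 2.* Assume (P1)–(P4). The vectors to which we apply them are supported on $S_T\cup\operatorname{supp}(x_0)$, which lies in a member of $\mathcal J$.

Let $b$ consist of the $\lfloor\eta m\rfloor$ largest entries of $z$. Write $B=\operatorname{supp}(b)$, $\sigma=\sigma_\eta(z)$ and $d_t=\operatorname{dist}(x_0,V_t)$.

*Step 1: the fit and the scale.* Put $v=x^{(t)}-P_{V_t}x_0$ and $z'=z-b+\Phi(x_0-P_{V_t}x_0)$. Optimality of the fit gives $\|b+z'-\Phi v\|_1\le\|b+z'\|_1$. By the triangle inequality and (P1),

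$$\|\Phi v\|_1-2\|(\Phi v)_B\|_1\le2\|z'\|_1\le Cm(d_t+\sigma).$$

By (P1) and (P2), the left side is at least $(0.075-C\sqrt\eta)m\|v\|$. Therefore

$$\Delta_t:=\|x_0-x^{(t)}\|\le C(d_t+\sigma). \tag{12}$$

The sequence $d_t$ is nonincreasing. If $d_t\le C_2\sigma$ for some $t<T$, where $C_2\ge80$ is a large absolute constant, then (12) proves the theorem. Assume from now on that this does not happen.

At most $m/16$ entries of $z-b$ exceed $4\sigma$ in magnitude, and $|B|\le m/16$. By (P2), at least $5m/8$ residuals have magnitude in $[\Delta_t/20,4\Delta_t]$. Hence

$$d_t/20\le\gamma_t\le Cd_t, \tag{13}$$

and the vector $f_t=(x_0-x^{(t)})/\gamma_t$ has norm at most $20$.

Let $g_t^\circ=m^{-1}\Phi^\top\psi(\Phi f_t+b/\gamma_t)$. For $\|q\|\le1$, properties (P1) and (P3) give

$$|\langle q,g_t-g_t^\circ\rangle|\le C\sigma/d_t,\qquad\big|\langle q,g_t^\circ\rangle-\lambda(\|f_t\|)\langle q,f_t\rangle\big|\le C(\delta+\sqrt\eta). \tag{14}$$

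*Step 2: progress in one iteration.* Let $h_t=P_{V_t^\perp}x_0/d_t$, and write

$$P_{V_t^\perp}v_t=a_th_t+\beta_tq_t.$$

Here $\beta_t\ge0$, and $q_t$ is a unit vector orthogonal to $V_t+\mathbb Rx_0$, or zero if $\beta_t=0$. The space $V_t+\mathbb Rx_0$ contains $f_0,\dots,f_t$ and $q_0,\dots,q_{t-1}$. So $(f_t,q_t)$ is a chain.

Let $I_t=S_{t+1}\setminus(S_t\cup\operatorname{supp}(x_0))$ be the set of wrongly selected new indices. Let $q_t'$ be the unit vector along $(g_t)_{I_t}$, or zero if that vector vanishes. By disjointness of supports, $(f_t,q'_t)$ is also a chain.

The missed set $\operatorname{supp}(x_0)\setminus S_{t+1}$ has at most $|I_t|$ elements. The entries of $g_t$ there are no larger in magnitude than those in $I_t$. Thus every unit vector $q$ supported on $S_{t+1}\cup\operatorname{supp}(x_0)$ satisfies

$$|\langle q,v_t-g_t\rangle|\le\|(g_t)_{I_t}\|=\langle q_t',g_t\rangle. \tag{15}$$

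Define $\alpha_t=|\langle q_t,g_t^\circ\rangle|+|\langle q_t',g_t^\circ\rangle|$. From (13)–(15) and $\langle h_t,f_t\rangle=d_t/\gamma_t$, we obtain

$$\alpha_t\le C(\delta+\sqrt\eta),\qquad\beta_t\le\alpha_t+C\sigma/d_t,$$

$$a_t\ge\lambda(20)\,d_t/\gamma_t-C(\delta+\sqrt\eta+\sigma/d_t)\ge c.$$

The last inequality holds for small $c_0$ and large $C_2$. It follows that

$$d_{t+1}=\frac{\beta_t\,d_t}{\sqrt{a_t^2+\beta_t^2}}\le C_3(\alpha_td_t+\sigma),$$

where $C_3$ does not depend on $c_0$ or $C_2$. Choose those constants so that $C_3\alpha_t\le1/4$ and $C_2\ge4C_3$. Then

$$d_{t+1}\le d_t/2,\qquad d_T\le\|x_0\|\prod_{t<T}(C_3\alpha_t)+2C_3\sigma. \tag{16}$$

*Step 3: the total effect of the outliers.* An outlier behaves like a clean measurement while it is much smaller than the current error. Once it is much larger, the Lorentzian weight suppresses it. To quantify this, for $i\in B$ put

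$$\tau_i=\#\{t<T:d_t\ge|b_i|\},\qquad\omega_{it}=\min\big(|b_i|/d_t,\ d_t/|b_i|\big),$$

and put $\omega_{it}=0$ for $i\notin B$. By (16), $\sum_t\omega_{it}\le4$. So the means $\bar\omega_t=m^{-1}\sum_i\omega_{it}$ sum to at most $4\eta$.

Take either of the two chains, and change signs so that $\langle q_t,g_t^\circ\rangle\ge0$ for all $t$. The result is still a chain. Write $X_{it}=\langle\phi_i,f_t\rangle$ and $Y_{it}=\langle\phi_i,q_t\rangle$. For $i\in B$,

$$\big|\psi(X_{it}+b_i/\gamma_t)-\psi(X_{it})\mathbf 1\{t<\tau_i\}\big|\le C\omega_{it}(1+|X_{it}|).$$

For $t<\tau_i$, this follows from (13) and the Lipschitz bound. For $t\ge\tau_i$, it follows from (13) and the inequality $|a\,\psi(X+a)|\le1+|X|$.

Multiplying by $Y_{it}$ and summing gives

$$m\sum_t\langle q_t,g_t^\circ\rangle\le\sum_{i\notin B}M_T(\phi_i)+\sum_{i\in B}M_{\tau_i}(\phi_i)+C\sum_{t,i}\omega_{it}\big(1+X_{it}^2+Y_{it}^2\big).$$

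The first two sums total at most $|\sum_iM_T(\phi_i)|+2\sum_{i\in B}M^*(\phi_i)$, which is controlled by (P4). By (P1) and concavity, the last term is at most

$$Cm\sum_t\big(\bar\omega_t\log(e/\bar\omega_t)+\delta^2\big)\le Cm\big(\eta\log(eT/\eta)+T\delta^2\big).$$

Adding the bounds for the two chains, we conclude that

$$\sum_{t<T}\alpha_t\le C\big(T\delta+\eta\Lambda\sqrt T\big).$$

The inequality of arithmetic and geometric means now bounds the product in (16) by $[C(\delta+\eta\Lambda/\sqrt T)]^T$. Together with (12), this proves the theorem. ∎

### B. The optimal rate

**Theorem 3.** *Fix $0<\eta\le c_0$.*

*(a) Under (1), the bounds (2) hold for every $0\le k\le s$.*

*(b) Let $s\to\infty$, with $n\le s^{O(1)}$, $m=\lceil s\log^4s\rceil$ and any $k\le s$. Let $\varepsilon\to0$ with $\varepsilon\ge s^{-1/30}$. The least $T$ for which $\mathcal E_T\le\varepsilon$ is*

$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

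*(c) Suppose that the support is fully known, that $m\ge C_\eta s\log(2T)$, and that the second condition in (1) holds. Then*

$$\Big[c_\eta\Big(\sqrt{\frac sm}+\frac1{\sqrt T}\Big)\Big]^T\le\mathcal E_T\le\Big[C_\eta\Big(\sqrt{\frac{s\log(2T)}m}+\frac1{\sqrt T}\Big)\Big]^T.$$

*Proof.* For (a), note that $N\le2Ts\log(en/s)$. The first condition in (1) therefore gives $\delta\le\eta/\sqrt T$, and Theorem 2 gives the upper bound. For the lower bound, apply Theorem 1 with $p=1$ and a support containing $S_0$. Its failure probability is below $1/2$ when $C_\eta$ is large.

For (b), consider $T\le2.1\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Then $T\le(0.07+o(1))\log s/\log\log s$. The first condition in (1) holds for large $s$. So does the second, because

$$(C_\eta T^2m/s)^{2T}\le(\log s)^{12T}\le s^{0.84+o(1)}.$$

By (a), $\log(1/\mathcal E_T)=\frac12T\log T+O(T)$ throughout this range. Solving for $T$ proves (b).

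For (c), the upper bound is Theorem 2 with $N=s$. The lower bound follows from the larger of the bounds in Theorem 1 and Proposition 3. ∎

## V. Concluding Remarks

This paper identifies the best convergence rate of matrix–vector decoders under a small fixed fraction of adversarial outliers, for Gaussian matrices in the regime (1). The optimal relative error after $T$ rounds is $T^{-T/2}e^{O(T)}$. Robustness therefore has a cost in iterations, since without outliers the error after a single iteration already tends to zero as the oversampling grows. The Lorentzian weights attain the optimal rate once the scale follows the residual and past directions are kept.

Several questions remain open. The lower bound covers horizons up to order $\log s/\log\log s$, and it does not apply to algorithms that read the entries of $\Phi$ directly. The upper bound needs a small outlier fraction, and its superlinear rate persists only while $\delta$ is at most of order $\eta\Lambda/\sqrt T$. Finally, the bases of the two bounds differ by a factor of order $\log^2(e/\eta)$.
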